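# Optimal Concentration of the Sample Kernel-Based Partial Conditional Mean Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian and Zhang proved a concentration inequality for the sample kernel-based partial conditional mean dependence whose exponent is at best of order $(n\epsilon^2)^{1/3}$. Under the same assumptions we obtain the exponent $\min\{n\epsilon^2/\kappa,\,n^2\tau\}$ for $\epsilon\le1$, with absolute constants. Here $\kappa$ is a spectral ratio of the control variable $Z$, and $\tau$ is the normalized value of $\mathrm{HSIC}(Z,Z)$. Both terms are sharp. The inequality also has a Bernstein form with the exact asymptotic variance. A thresholded estimator with no tuning parameter removes the second term and attains the minimax exponent $n\epsilon^2/\kappa$, however small the denominator $\mathrm{HSIC}(Z,Z)$ is. A median of thresholded estimators attains this exponent when the response has only a second moment.

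## Keywords

Partial Conditional Mean Dependence, Concentration Inequality, Self-Normalization, Hilbert Space, Minimax Estimation

## 1. Introduction

A basic step in regression modelling is to decide whether a covariate $X$ changes the conditional mean of a response $Y$ once a known covariate $Z$ has been accounted for. In the absence of $Z$, [1] measured this dependence by the martingale difference divergence, and [2] gave a kernel version. Using the projection device of [3], [4] defined a partial martingale difference divergence. Its kernel counterpart, the kernel-based partial conditional mean dependence (pKCMD), is due to [5].

Write $\theta$ for the population pKCMD and $T_n$ for the sample version. Theorem 2 of [5] states that, for bounded kernels and sub-Gaussian $\|Y\|$,

$$P(|T_n-\theta|\ge\epsilon)\le O\big(\exp(-r_1n^{1-2\beta}\epsilon^2)+n\exp(-r_2n^{\beta})\big)\tag{1}$$

with $0<\beta<1/2$. The proof uses truncation, as in the screening literature [1] [6]. Even the best choice of $\beta$ gives an exponent of order $(n\epsilon^2)^{1/3}$, and the constants depend on the distribution in an unspecified way.

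Existing tools recover part of this loss. The statistic $T_n$ is a rational function of four U-statistics. The blocking argument of [7] and Bernstein's inequality therefore give $O(\exp(-c_Pn\epsilon^2))$ for a fixed law $P$ and small $\epsilon$, and we do not regard that bound as new. Finer inequalities for a single U-statistic are given in [8] [9], and [10] showed that the rate $n^{-1/2}$ is minimax for several kernel discrepancies.

The difficulty specific to pKCMD is the division by an estimate of the Hilbert-Schmidt independence criterion $\mathrm{HSIC}(Z,Z)$. This quantity can be arbitrarily small, and for Gaussian data with the usual bandwidth it tends to zero as the dimension grows. For the related ratio called centered kernel alignment, [11] obtained a deviation bound that grows like the reciprocal of this quantity. Treating numerator and denominator separately causes the same kind of loss here.

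In this paper we determine how the concentration depends on the law of $Z$. We replace (1) by a bound with absolute constants whose two terms are both sharp (Theorems 1 and 3). The first term cannot be avoided by any estimator. The second is a defect of $T_n$, and thresholding removes it (Theorem 2).

The proofs bound the numerator by the *observed* denominator, so the denominator need not concentrate. They use ghost-sample symmetrization in the spirit of [12], the method of mixtures [13] with an exponential bound from [14], and Suen's inequality with the thinning argument of [15]. Asymptotic self-normalized results for degenerate U-statistics appear in [16]. The median device is classical; see [17] for U-statistics.

Section 2 recalls pKCMD. Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. The proofs are in the **Appendix**.

## 2. Kernel-Based Partial Conditional Mean Dependence

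Let $X,Y,Z$ take values in separable Hilbert spaces, and put $W=(X,Z)$. Let $K_Z,K_W$ be fixed, bounded, measurable, nonconstant positive definite kernels with separable feature spaces and feature maps $\Phi_Z,\Phi_W$. Put

$$M_Z=\sup_{z,z'}\|\Phi_Z(z)-\Phi_Z(z')\|^2,$$

and define $M_W$ likewise. For Gaussian kernels, $M_Z=M_W=2$. The centered features $\xi=\Phi_Z(Z)-E\Phi_Z(Z)$ and $\eta=\Phi_W(W)-E\Phi_W(W)$ satisfy $\|\xi\|^2\le M_Z$ and $\|\eta\|^2\le M_W$.

Consider the tensors

$$\chi_w=\eta\otimes(Y-EY),\quad \chi_u=\xi\otimes(Y-EY),\quad \chi_v=\xi\otimes\eta,\quad \chi_d=\xi\otimes\xi,$$

and let $w,u,v,d$ be the squared Hilbert-Schmidt norms of their means. Thus $w=\mathrm{KCMD}(Y\mid W)$, $u=\mathrm{KCMD}(Y\mid Z)$, $v=\mathrm{HSIC}(Z,W)$ and $d=\mathrm{HSIC}(Z,Z)$. Equation (9) of [5] reads

$$\theta=\mathrm{pKCMD}(Y\mid X;Z)=w-uv/d.\tag{2}$$

We assume $d>0$. For a characteristic kernel this only excludes a constant $Z$.

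Take an i.i.d. sample of size $n\ge4$. Let $A,B,F$ be the matrices with zero diagonal and off-diagonal entries $K_Z(Z_i,Z_j)$, $\langle Y_i,Y_j\rangle$ and $K_W(W_i,W_j)$, respectively. The $\mathcal U$-centered matrix $\tilde A$ has zero diagonal and off-diagonal entries

$$\tilde A_{ij}=A_{ij}-\frac{\sum_kA_{ik}+\sum_kA_{kj}}{n-2}+\frac{\sum_{k,l}A_{kl}}{(n-1)(n-2)}.$$

Write $(\tilde A\cdot\tilde B)=\sum_{i\ne j}\tilde A_{ij}\tilde B_{ij}/\{n(n-3)\}$ and $|\tilde A|=(\tilde A\cdot\tilde A)^{1/2}$. The unbiased estimators of $w,u,v,d$ are

$$\hat w=(\tilde F\cdot\tilde B),\quad\hat u=(\tilde A\cdot\tilde B),\quad\hat v=(\tilde A\cdot\tilde F),\quad\hat d=(\tilde A\cdot\tilde A),$$

and

$$T_n=\mathrm{pKCMD}_n(Y\mid X;Z)=\hat w-\hat u\hat v/\hat d,\tag{3}$$

with $T_n=\hat w$ if $\hat d=0$. The entries of $B$ are printed in [5] as $\|Y_i-Y_j\|^2/2$, which reverses the sign of $\tilde B$. We use the sign that makes $\hat w$ and $\hat u$ unbiased.

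## 3. Concentration of the Sample pKCMD

Throughout, $c$ and $C$ are positive absolute constants that may change from one occurrence to the next. They do not depend on the spaces, the kernels or the distribution.

### 3.1. Population Quantities

We use three conditions, each with a scale $L>0$.

(C1) $E\exp(\|Y-EY\|^2/L^2)\le e$.

(C2) $E\exp(\|Y-EY\|/L)\le e$.

(C3) $E\|Y-EY\|^2\le L^2$.

The tail condition of [5] holds exactly when (C1) holds for some $L$. Condition (C1) implies (C2) and (C3) with the same $L$. Put $\nu=M_WL^2$.

Let $\lambda$ be the largest eigenvalue of $\Sigma=E\,\xi\otimes\xi$, and define

$$\kappa=M_Z\lambda/d,\qquad \tau=d/M_Z^2.$$

For $a\in\{w,u,v,d\}$ let $\ell_a=2\langle\chi_a-E\chi_a,E\chi_a\rangle$. The influence function of $\theta$ and its variance are

$$\ell=\ell_w-\frac vd\,\ell_u-\frac ud\,\ell_v+\frac{uv}{d^2}\,\ell_d,\qquad\sigma^2=E\ell^2.\tag{4}$$

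A bar, as in $\bar\ell$, denotes a sample average.

**Lemma 1.** We have $1\le\kappa\le\tau^{-1/2}$. Under any of (C1)-(C3), $\sigma\le C\nu\sqrt\kappa$.

The ratio $\kappa$ can stay bounded while $\tau\to0$; see Example 1.

### 3.2. Sample pKCMD

**Theorem 1.** a) Assume (C1). For all $n\ge4$ and $t>0$, with probability at least $1-Ce^{-t}-\exp(-cn^2\tau)$,

$$|T_n-\theta-\bar\ell|\le C\nu\kappa\,\frac tn,\tag{5}$$

$$|T_n-\theta|\le\sigma\sqrt{\frac{2t}n}+C\nu\Big(\kappa+\sqrt\kappa\,\log_+\frac nt\Big)\frac tn.\tag{6}$$

Consequently, for every $\epsilon>0$,

$$P(|T_n-\theta|\ge\nu\epsilon)\le C\exp\Big(-\frac{cn\min\{\epsilon,\epsilon^2\}}{\kappa}\Big)+\exp(-cn^2\tau).\tag{7}$$

b) Assume only (C2). For $0<t\le cn\sqrt\tau$, both (5) and (6) hold with probability at least $1-Ce^{-t}$.

For a fixed law and $\epsilon=n^{-\gamma}$ with $0\le\gamma<1/2$, the exponent in (7) has order $n^{1-2\gamma}$, compared with $n^{(1-2\gamma)/3}$ in (1). By (5), $\sqrt n(T_n-\theta)$ converges in law to $N(0,\sigma^2)$, so the coefficient $\sqrt2\,\sigma$ in (6) cannot be lowered. If $E(Y\mid X,Z)=EY$, then $\theta=0$ and $\ell=0$, and (5) gives the rate $1/n$.

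### 3.3. Thresholded pKCMD

The last term in (7) comes from samples in which $\hat d$ is much smaller than $d$. We guard against them by dropping the correction in (3) when $\hat v$ is small.

**Definition 1.** The thresholded sample pKCMD is

$$T_n^*=\begin{cases}T_n,&|\hat v|>20M_ZM_W/n,\\ \hat w,&\text{otherwise.}\end{cases}$$

For an integer $k\le n/4$, let $T^*_{n,k}$ be a median of the thresholded estimators computed on $k$ disjoint blocks of size $\lfloor n/k\rfloor$.

Neither estimator uses $L$, $\kappa$ or $\tau$.

**Theorem 2.** a) Under (C1), all conclusions of Theorem 1(a) hold for $T_n^*$ with the term $\exp(-cn^2\tau)$ deleted. In particular,

$$P(|T_n^*-\theta|\ge\nu\epsilon)\le C\exp\big(-cn\min\{\epsilon,\epsilon^2\}/\kappa\big).$$

b) Assume only (C3). Let $1\le t\le n/36$ and $k=\lceil8t\rceil$. With probability at least $1-e^{-t}$,

$$|T^*_{n,k}-\theta|\le C\big(\sigma\sqrt{t/n}+\nu\kappa\,t/n\big).$$

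### 3.4. Optimality

Let $X,Y$ be real, let $Z$ take values in the space of square-summable sequences, and let both kernels be Gaussian with unit bandwidth. Let $\mathcal P(\kappa_0,\tau_0)$ be the class of laws satisfying (C1) with $L=1$, $\kappa\le\kappa_0$ and $\tau\ge\tau_0$. By Lemma 1, the constraint on $\kappa$ is redundant when $\tau_0>\kappa_0^{-2}$.

**Theorem 3.** Let $\kappa_0\ge80$, $0<\tau_0\le\kappa_0^{-2}$, $0<\epsilon\le1/100$ and $n\ge4$.

a) With $I=\min\{n\epsilon^2/\kappa_0,\ n^2\tau_0\}$,

$$ce^{-CI}\le\sup_{\mathcal P(\kappa_0,\tau_0)}P(|T_n-\theta|\ge\epsilon)\le Ce^{-cI}.$$

b) With the infimum taken over all estimators,

$$ce^{-Cn\epsilon^2/\kappa_0}\le\inf_{\hat\theta}\sup_{\mathcal P(\kappa_0,\tau_0)}P(|\hat\theta-\theta|\ge\epsilon)\le Ce^{-cn\epsilon^2/\kappa_0}.$$

The estimator $T_n^*$ attains the upper bound. The same two minimax bounds hold over the larger class defined by (C3) with $L=1$ and $\kappa\le\kappa_0$.

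## 4. Examples

**Example 1** (high dimension). Let $Z\sim N(0,I_p)$ and $K_Z(z,z')=\exp\{-\|z-z'\|^2/(4p)\}$. This bandwidth has the order chosen by the median heuristic.

The feature map is $(2p)^{-1/2}$-Lipschitz, so the Gaussian Poincaré inequality gives $\lambda\le1/(2p)$. Hence $d\le\lambda\operatorname{tr}\Sigma\le1/(2p)$. If $Z'$ is an independent copy, the independence of $Z+Z'$ and $Z-Z'$ gives, for each coordinate $j$,

$$E\big[K_Z(Z,Z')Z^{(j)}Z'^{(j)}\big]=\frac{(1+1/p)^{-p/2}}{2(p+1)}.$$

Centering the kernel does not change these coefficients, so Bessel's inequality yields $d\ge1/(16ep)$. Therefore $\kappa\le16e$ for every $p$, while $\tau\asymp1/p$.

Under (C1) and for $\epsilon\le1$, the bound for $T_n$ is $Ce^{-cn\epsilon^2}+e^{-cn^2/p}$. The bound for $T_n^*$ is $Ce^{-cn\epsilon^2}$ in every dimension.

**Example 2** (a hidden scale). Work in the setting of Section 3.4, with standard basis $e_0,e_1,\dots$. Let $R$ be a symmetric random sign, and let $S$ be an independent variable with finitely many positive integer values. For $\delta>0$ put

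$$X=Y=R,\qquad Z=e_S+\delta Re_0.$$

Condition (C1) holds with $L=1$. Define

$$\gamma=1-e^{-1},\quad\beta=\tfrac12(1-e^{-2\delta^2}),\quad\beta'=\tfrac12(1-e^{-2-2\delta^2}),\quad\alpha=1-\beta,\quad\alpha'=1-\beta'.$$

With $k_0=e^{-1}+\gamma1\{S=S'\}$, we have $K_Z=k_0(\alpha+\beta RR')$ and $K_W=k_0(\alpha'+\beta'RR')$.

Let $\zeta$ be the feature vector of $S$ under $k_0$. We may take $\xi=(\sqrt\alpha(\zeta-E\zeta),\sqrt\beta R\zeta)$, and similarly for $\eta$. Put $g_0=\|\mathrm{Cov}\,\zeta\|_{HS}^2$, $g_1=Ek_0$ and $g_2=Ek_0^2$. Then

$$w=\beta'g_1,\quad u=\beta g_1,\quad v=\alpha\alpha'g_0+\beta\beta'g_2,\quad d=\alpha^2g_0+\beta^2g_2.$$

For nonconstant $S$ this gives

$$\theta=\frac{\beta'-\beta}{\alpha}\cdot\frac{g_1}{1+(\beta/\alpha)^2g_2/g_0}.\tag{8}$$

Since $g_1\ge e^{-1}$, we have $\theta>0.15$ for small $\delta$. But if the $S_i$ are all distinct or all equal, then $\tilde A$ is a positive multiple of $\tilde B$, and $T_n=0$. We consider two laws for $S$.

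1) Let $S$ be uniform on $N\ge2$ points. Then $\mathrm{Cov}\,\zeta$ has $N-1$ nonzero eigenvalues, all equal to $\gamma/N$. As $\delta\to0$,

$$\kappa\to\frac{2N}{\gamma(N-1)}<7,\qquad\tau\to\frac{\gamma^2(N-1)}{4N^2}>\frac1{21N}.$$

For $n\le N/2$, the $S_i$ are distinct with probability $\prod_{j<n}(1-j/N)\ge e^{-n^2/N}$. Letting $N\to\infty$ shows that $T_n$, unlike $T_n^*$, is not uniformly consistent over laws with $\kappa\le7$.

2) Let $S$ take two values with probabilities $p\le1/4$ and $1-p$, and put $x=2p(1-p)$. Then

$$g_0=\gamma^2x^2,\qquad g_1=1-\gamma x,\qquad g_2=1-(1-e^{-2})x.\tag{9}$$

As $\delta\to0$, we have $\kappa\to2/(\gamma x)\asymp1/p$ and $\ell-\ell_w\to0$, so $\sigma\le3$ for small $\delta$. The $S_i$ are all equal with probability at least $e^{-2np}$. Thus, for $t=3np$ and large $n$, any bound of the form (6) must be at least $0.15$. The terms containing $\sigma$ and $\sqrt\kappa$ tend to zero with $p$. Hence the coefficient $\kappa$ in (6) cannot be replaced by $o(\kappa)$.

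## 5. Conclusion

The worst-case tail exponent of the sample pKCMD has order $\min\{n\epsilon^2/\kappa,n^2\tau\}$, while the best possible order is $n\epsilon^2/\kappa$. Thresholding closes the gap, and taking a median reduces the tail assumption to a second moment. We have not optimized the absolute constants. The results concern fixed kernels and do not cover bandwidths selected from the same sample.

## Appendix

Except in the proof of Theorem 3, we translate and rescale so that $EY=0$ and $M_Z=M_W=L=1$. Then $\tau=d$ and $\kappa=\lambda/d$. We write $a\lesssim b$ for $a\le Cb$, and

$$s=t/n,\qquad h=\sqrt d,\qquad\hat h=\sqrt{\hat d},\qquad q=\langle\xi,\Sigma\xi\rangle.$$

Unmarked norms and inner products of matrices are those of Frobenius, and $\mathbf1$ is the vector of ones.

### Appendix A1. Auxiliary Results

We use five known facts.

**(F1)** ([18], Theorems 2.2 and 3.2 and equation (11); see also [3].) On symmetric zero-diagonal matrices, $\mathcal U$-centering is the orthogonal projection whose null space consists of the arrays $(x_i+x_j)_{i\ne j}$. The product $(\tilde A\cdot\tilde B)$ is the average of $A_{ij}B_{ij}-2A_{ij}B_{ik}+A_{ij}B_{kl}$ over distinct indices. With $\Pi A=A-\tilde A$,

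$$\langle\Pi A,\Pi B\rangle=\frac{2\langle A\mathbf1,B\mathbf1\rangle}{n-2}-\frac{(\mathbf1^\top A\mathbf1)(\mathbf1^\top B\mathbf1)}{(n-1)(n-2)}.$$

**(F2)** (Bernstein's inequality [19].) Let $x_1,\dots,x_n$ be independent centered vectors in a separable Hilbert space, with $E\|x_i\|^k\le\frac12k!\,\varsigma^2b^{k-2}$ for all integers $k\ge2$. Then $\|\sum x_i\|\le\varsigma\sqrt{2nt}+2bt$ with probability at least $1-2e^{-t}$.

**(F3)** ([20], Theorem 9.21.) A polynomial $f$ of degree at most $k$ in independent symmetric signs satisfies $\|f\|_{L^t}\le(t-1)^{k/2}\|f\|_{L^2}$ for $t\ge2$.

**(F4)** ([15], Theorem 3.) Let finitely many indicators $J_i$ be indexed by the vertices of a graph, so that disjoint subfamilies joined by no edge are independent. Put $\mu=\sum EJ_i$, $\Delta=\sum_{\{i,j\}:i\sim j}EJ_iJ_j$ and $\delta_0=\max_i\sum_{j\sim i}EJ_j$. Then

$$P\Big(\sum J_i=0\Big)\le\exp\Big(-\min\Big\{\frac{\mu^2}{8\Delta},\frac{\mu}{6\delta_0},\frac\mu2\Big\}\Big).$$

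**(F5)** ([21], Theorem 2.2.) If $|\theta(P_1)-\theta(P_0)|\ge2\epsilon$, then every estimator satisfies

$$\max_{j=0,1}P_j^n(|\hat\theta-\theta(P_j)|\ge\epsilon)\ge\tfrac14\exp\{-n\,\mathrm{KL}(P_1,P_0)\}.$$

By (F1), we may take the off-diagonal entries of $A$ and $F$ to be $\langle\xi_i,\xi_j\rangle$ and $\langle\eta_i,\eta_j\rangle$, and we do so from now on. In particular $|\tilde F|\le2$. Fact (F1) also gives

$$\|\Pi A\|\le\frac{2\|A\mathbf1\|}{\sqrt n},\qquad|\langle\Pi A,\Pi B\rangle|\lesssim\frac{\|A\mathbf1\|_\infty\|B\mathbf1\|_1}{n}.\tag{10}$$

Since $|(A\mathbf1)_i|\le1+\|\sum_j\xi_j\|$, (F2) shows that for $2\le t\le n$, with probability at least $1-4e^{-t}$,

$$\|A\mathbf1\|_\infty+\|F\mathbf1\|_\infty+\|\Pi A\|+\|\Pi F\|\lesssim\sqrt{nt}.\tag{11}$$

**Lemma A1.** Let $O=(O_1,\dots,O_n)$ be an i.i.d. sample and $O'$ an independent copy. For a symmetric square-integrable $g$, let $D$ be the zero-diagonal matrix with

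$$D_{ij}=g(O_i,O_j)-g(O_i,O_j')-g(O_i',O_j)+g(O_i',O_j').$$

Put $G=E(D\mid O)$ and $\Lambda^2=E(\|D\|^2\mid O)$. For $t\ge2$, with probability at least $1-2e^{-t}$,

$$|\mathbf1^\top G\mathbf1|\le\sqrt2\,et\Lambda,\qquad\|G\mathbf1\|\le e\sqrt t\,\Lambda.$$

**Proof.** Exchanging $O_i$ and $O_i'$ changes the sign of row $i$ and column $i$ of $D$. So $D$ has the law of $(\varepsilon_i\varepsilon_jD_{ij})$, where $\varepsilon$ is an independent vector of signs.

Put $R_1=|\mathbf1^\top D\mathbf1|/\|D\|$ and $R_2=\|D\mathbf1\|/\|D\|$, with $0/0=0$. These have the laws of $|\varepsilon^\top D\varepsilon|/\|D\|$ and $\|D\varepsilon\|/\|D\|$. Conditioning on $D$ and using (F3) gives $\|R_1\|_{L^t}\le\sqrt2\,t$. Applying (F3) to each coordinate of $D\varepsilon$, and then Minkowski's inequality in $L^{t/2}$, gives $\|R_2\|_{L^t}\le\sqrt t$.

By conditional Cauchy-Schwarz, the two quantities in the lemma are at most $\Lambda\,E(R_j^2\mid O)^{1/2}$ for $j=1,2$. By Jensen's inequality, $E(R_j^2\mid O)^{1/2}$ has $L^t$ norm at most $\|R_j\|_{L^t}$. Markov's inequality finishes the proof. □

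Note that $\mathbf1^\top G\mathbf1$ is the second-order term in the Hoeffding decomposition of $\sum_{i\ne j}g(O_i,O_j)$.

**Lemma A2.** Let $x_1,\dots,x_n$ be i.i.d. in a separable Hilbert space, with $\|x_i\|\le1$ and $E\langle x_i,f\rangle^2\le\lambda\|f\|^2$ for all $f$. Let $N$ be the largest eigenvalue of their Gram matrix. For $0<t\le n$, with probability at least $1-e^{-t}$,

$$\Big\|\sum x_i\Big\|^2\le14n+28tN+44n^2\lambda.$$

**Proof.** Put $y_i=x_i-Ex_i$, $M=\sum y_i$ and $V=\sum(y_i\otimes y_i+E\,y_i\otimes y_i)$. The assumptions give

$$\|Ex_i\|^2\le\lambda,\qquad\operatorname{tr}V\le5n,\qquad\|V\|_{op}\le2N+3n\lambda.$$

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ and independence yield

$$E\exp\{\langle f,M\rangle-\tfrac12\langle f,Vf\rangle\}\le1\quad\text{for every }f.$$

In finite dimension, integrate over $f\sim N(0,sI)$ to obtain

$$E\Big[\det(I+sV)^{-1/2}\exp\{\tfrac12\langle M,(V+s^{-1}I)^{-1}M\rangle\}\Big]\le1.$$

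Since $\det(I+sV)\le e^{s\operatorname{tr}V}\le e^{5t}$,

$$E\exp\Big\{\frac{\|M\|^2}{2(\|V\|_{op}+1/s)}\Big\}\le e^{5t/2}.$$

Finite-dimensional projections increase neither $\operatorname{tr}V$ nor $\|V\|_{op}$, so Fatou's lemma extends this bound to the general case. By Markov's inequality, $\|M\|^2\le7n+7t\|V\|_{op}$ with probability at least $1-e^{-t}$. Finally, $\|\sum x_i\|^2\le2\|M\|^2+2n^2\lambda$. □

### Appendix A2. Proofs of the Main Results

**Proof of Lemma 1.** For a square-integrable real variable $V$, Cauchy-Schwarz gives

$$\|E\xi V\|^2=\sup_{\|f\|=1}(E\langle\xi,f\rangle V)^2\le\lambda EV^2.$$

Summing over coordinates gives $\|E\,\xi\otimes V\|^2\le\lambda E\|V\|^2$ for Hilbert-valued $V$. In particular $d\le\lambda$. Also $\lambda^2\le d$, and each of (C1)-(C3) gives $E\|Y\|^2\lesssim1$. Hence

$$\lambda\le h\le\sqrt\lambda\le1,\quad\lambda=\kappa h^2,\quad\kappa\lambda\le\kappa h\le1,\quad u+v\lesssim\lambda,\quad w\lesssim1.\tag{12}$$

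This proves $1\le\kappa\le\tau^{-1/2}$.

Regard a tensor $f$ as a Hilbert-Schmidt operator. Then

$$E\langle\xi\otimes\eta,f\rangle^2\le E\|f\xi\|^2\le\lambda\|f\|^2.\tag{13}$$

Moreover $\ell_d=2(q-d)$, where $0\le q\le\lambda$ and $Eq=d$. It follows that

$$\begin{gathered}|\ell_w|\lesssim1+\|Y\|,\quad|\ell_u|\lesssim\sqrt\lambda(1+\|Y\|),\quad|\ell_v|\lesssim\sqrt\lambda,\quad|\ell_d|\lesssim\lambda,\\ E\ell_v^2\le4\lambda^2,\qquad E\ell_d^2\le4\lambda d.\end{gathered}\tag{14}$$

The last three coefficients in (4) are $O(\kappa)$, $O(\kappa)$ and $O(\kappa^2)$. By (12),

$$\sigma\lesssim1+\kappa\sqrt\lambda+\kappa\lambda+\kappa^2h\sqrt\lambda\lesssim\sqrt\kappa,\qquad|\ell|\lesssim\kappa+\sqrt\kappa\|Y\|.\tag{15}$$

□

The next three lemmas control the components of $T_n$.

**Lemma A3.** For an absolute constant $c_1>0$,

$$P(\hat d\le d/8)\le\exp\big(-c_1\min\{n/\kappa,n^2d\}\big).$$

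**Proof.** For a four-element index set $I$, let $k_I$ be the average of $\frac14\langle\xi_i-\xi_j,\xi_k-\xi_l\rangle^2$ over the orderings of $I$. Expanding the square and using (F1) gives $\hat d=\binom n4^{-1}\sum_Ik_I$.

We have $0\le k_I\le1/4$ and $Ek_I=d$. For $i\in I$, $E(k_I\mid Z_i)=(q_i+d)/2\le\lambda$. Thus $Ek_Ik_{I'}\le\lambda d$ when $|I\cap I'|=1$, and $Ek_Ik_{I'}\le d$ always.

Put $\mu=c\min\{n/\kappa,n^2d\}$ and $\omega=\mu/\{\binom n4d\}$. For small $c$, $\omega\le1$. Take uniform variables $U_I$ on $[0,1]$, independent of each other and of the data, and put $J_I=1\{U_I\le\omega k_I\}$. Join two distinct sets when they intersect. Then (F4) applies with this $\mu$, and

$$\Delta\lesssim\omega^2(n^7\lambda d+n^6d),\qquad\delta_0\lesssim\omega n^3d.$$

Hence $\mu^2/\Delta\gtrsim\min\{n/\kappa,n^2d\}$ and $\mu/\delta_0\gtrsim n$, with constants independent of $c$. For small $c$, therefore, $P(\sum J_I=0)\le e^{-\mu/2}$.

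On $\{\hat d\le d/8\}$, the conditional probability of $\sum J_I=0$ given the data is

$$\prod_I(1-\omega k_I)\ge\exp\Big(-2\omega\sum_Ik_I\Big)\ge e^{-\mu/4}.$$

Thus $P(\hat d\le d/8)\le e^{-\mu/4}$. □

**Lemma A4.** There is an absolute constant $0<c_0\le\min\{c_1/44,1/15\}$ with the following property. If $t\ge2$ and $\kappa s\le c_0$, then with probability at least $1-Ce^{-t}$:

a) $|\bar\ell_d|\lesssim h\sqrt{\lambda s}$ and $|\bar\ell_v|\lesssim\lambda\sqrt s+\sqrt\lambda\,s$;

b) $|\hat d-d-\bar\ell_d|+|\hat v-v-\bar\ell_v|\lesssim s(\hat h+h)$;

c) if $s\le c_0h$, then $h/2\le\hat h\le2h$;

d) if $c_1n^2d\le t$ and $|\hat v|>20/n$, then $|\hat v|\lesssim s\hat h$.

**Proof.** We work on the event (11) and write $Q=\|A\|$. The implied constants below do not grow as $c_0$ decreases.

a) Apply (F2) and (14), noting that $\lambda s=h\sqrt{\lambda s}\sqrt{\kappa s}$. Since $h\sqrt{\lambda s}=d\sqrt{\kappa s}$, we also obtain $\sum q_i=n(d+\bar\ell_d/2)\lesssim nd$.

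b) Apply Lemma A1 to the three kernels

$$\langle\xi,\xi'\rangle,\qquad\langle\xi,\xi'\rangle^2,\qquad\langle\xi,\xi'\rangle\langle\eta,\eta'\rangle.$$

Each is bounded in absolute value by $|\langle\xi,\xi'\rangle|$. In all three cases Minkowski's inequality gives

$$\Lambda\le Q+2\Big(n\sum q_i\Big)^{1/2}+nh\lesssim Q+nh.$$

For the first kernel $G=A$, so (10) gives $\|\Pi A\|\lesssim\sqrt s(Q+nh)$. Since $Q\le n\hat h+\|\Pi A\|$, for small $c_0$ we obtain

$$Q+nh\lesssim n(\hat h+h),\qquad\|\Pi A\|\lesssim n\sqrt s(\hat h+h).$$

For the third kernel, the Hoeffding decomposition reads $\langle A,F\rangle=n(n-1)(v+\bar\ell_v)+\mathbf1^\top G\mathbf1$. As $n(n-3)\hat v=\langle A,F\rangle-\langle\Pi A,\Pi F\rangle$, it follows that

$$n(n-1)(\hat v-v-\bar\ell_v)=2n\hat v+\mathbf1^\top G\mathbf1-\langle\Pi A,\Pi F\rangle.$$

The three terms on the right are $O(nt(\hat h+h))$. For the first use $|\hat v|\le2\hat h$, for the second Lemma A1, and for the third Cauchy-Schwarz and (11). Replacing $\eta$ by $\xi$ proves the bound for $\hat d$.

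c) By (a) and (b),

$$|\hat h-h|=\frac{|\hat d-d|}{\hat h+h}\lesssim h\sqrt{\kappa s}+s\lesssim\sqrt{c_0}\,h.$$

This is at most $h/2$ for small $c_0$.

d) Here $44n^2\lambda\le44\kappa t/c_1\le n$. By (13), Lemma A2 applies to $\xi_i\otimes\eta_i$ as well as to $\xi_i$. Both Gram matrices have diagonal entries at most $1$ and off-diagonal Frobenius norm at most $Q$. Their operator norms are therefore at most $1+Q$, and

$$\max\Big\{\Big\|\sum\xi_i\Big\|^2,\ \Big\|\sum\xi_i\otimes\eta_i\Big\|^2\Big\}\le15n+28t(1+Q).\tag{16}$$

Since $(A\mathbf1)_i=\langle\xi_i,\sum_j\xi_j\rangle-\|\xi_i\|^2$, we have $\|A\mathbf1\|\le\sqrt{1+Q}\,\|\sum\xi_j\|+\sqrt n$. By (10) and (16),

$$\|\Pi A\|\lesssim\sqrt{1+Q}+\sqrt s(1+Q).$$

Together with $Q\le n\hat h+\|\Pi A\|$, this gives $1+Q\lesssim1+n\hat h$ for small $c_0$. Together with (11), it gives

$$\|\Pi A\|\|\Pi F\|\le C\sqrt{nt(1+Q)}+Ct(1+Q)\le n+Ct(1+Q).$$

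Next, $\langle A,F\rangle=\|\sum\xi_i\otimes\eta_i\|^2-\sum\|\xi_i\otimes\eta_i\|^2$ lies between $-n$ and the right side of (16). Hence, for small $c_0$,

$$n(n-3)|\hat v|\le16n+Ct(1+n\hat h)\le17n+Ctn\hat h.$$

We have $n\ge2/c_0\ge30$, so $|\hat v|>20/n$ makes the left side exceed $18n$. Thus $n(n-3)|\hat v|/18\le Ctn\hat h$. □

**Lemma A5.** Let $2\le t\le n$. The bounds

$$|\bar\ell_u|\lesssim\sqrt{\lambda s},\qquad|\hat u-u-\bar\ell_u|+|\hat w-w-\bar\ell_w|\lesssim s\tag{17}$$

hold with probability at least $1-Ce^{-t}$ under (C2), and with probability at least $0.95$ under (C3).

**Proof.** Let $y_i=\xi_i\otimes Y_i-E\chi_u$. With the stated probabilities, (11) holds and

$$\Big\|\sum y_i\Big\|^2+\Big\|\sum Y_i\Big\|^2+\sum\|Y_i\|^2\lesssim nt,\qquad\sum\|Y_i\|\lesssim n.$$

Under (C3), all of these bounds, including (11), follow from Markov's inequality. Under (C2), the first follows from (F2), where $\sum\|Y_i\|^2$ is written as $\|\sum e_i\otimes Y_i\|^2$ with orthonormal $e_i$. The second follows from $P(\sum\|Y_i\|>n+t)\le e^{-t}$.

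On this event, $|\bar\ell_u|\le2\sqrt u\,\|\sum y_i\|/n\lesssim\sqrt{\lambda s}$. Also

$$\|B\mathbf1\|_1\le\sum\|Y_i\|\cdot\Big\|\sum Y_j\Big\|+\sum\|Y_i\|^2\lesssim n\sqrt{nt},$$

so (10) and (11) give $|\langle\Pi A,\Pi B\rangle|\lesssim nt$. Now

$$n(n-3)\hat u=n(n-1)(u+\bar\ell_u)+\Big\|\sum y_i\Big\|^2-\sum\|y_i\|^2-\langle\Pi A,\Pi B\rangle.$$

The last three terms are $O(nt)$, and $|u+\bar\ell_u|\lesssim1$. This proves the bound for $\hat u$. The argument for $\hat w$ uses $\eta$ in place of $\xi$. □

**Proof of Theorem 1.** We may assume $t\ge2$, by enlarging $C$. Put

$$\rho=uv/d,\qquad\hat\rho=\hat w-T_n,\qquad\ell_\rho=\ell_w-\ell.$$

*Step 1: the linear term.* Assume (C2), and let $m=2\log_+(1/s)$. For $k\ge2$,

$$E\big[(1+\|Y\|)^k1\{\|Y\|>m\}\big]\le2^kk!\,e^{1/2}e^{-m/2}Ee^{\|Y\|}\le C2^kk!\,s.$$

Splitting at $\|Y\|=m$ and using (15), we get

$$E|\ell|^k\le\tfrac12k!\,(\sigma^2+C\kappa^2s)\,b^{k-2},\qquad b=C(\kappa+\sqrt\kappa\,m).$$

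By (F2), with probability at least $1-2e^{-t}$,

$$|\bar\ell|\le\sigma\sqrt{2s}+C\{\kappa+\sqrt\kappa\log_+(1/s)\}s\lesssim\sqrt{\kappa s}+\kappa s.\tag{18}$$

Thus (5) implies (6). Taking $t=cn\min\{\epsilon,\epsilon^2\}/\kappa$ then gives (7). It remains to prove (5), which we do in three ranges of $s$.

*Step 2: $\kappa s>c_0$.* Under (C1), $P(\sum\|Y_i\|^2>n+t)\le e^{-t}$. Outside this event,

$$|\tilde B|\le\frac2n\sum\|Y_i\|^2\le2(1+s).\tag{19}$$

The statistic $T_n$ is the inner product of $\tilde F$ with an orthogonal projection of $\tilde B$. So $|T_n|$ and $|\hat w|$ are both at most $2|\tilde B|$. Also $|\theta|\lesssim1$ by (12). Since $1+s\lesssim\kappa s$, (18) and (19) give (5).

In the other two ranges we work on the events of Lemmas A4 and A5. By (17), it suffices to prove

$$|\hat\rho-\rho-\bar\ell_\rho|\lesssim\kappa s.\tag{20}$$

*Step 3: $s\le c_0h$.* By (12), $\kappa s\le c_0$. Put $a=\sqrt{\lambda s}+s$, and note that $a^2\lesssim hs$. Write $\Delta_u=\hat u-u$, and define $\Delta_v,\Delta_d$ likewise. The two lemmas give $\hat d\ge d/4$ and

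$$|\Delta_u|\lesssim a,\qquad|\Delta_v|\lesssim\sqrt\lambda\,a,\qquad|\Delta_d|\lesssim ha.\tag{21}$$

We have the identity

$$\hat\rho-\rho=J+\frac{\Delta_u\Delta_v-J\Delta_d}{\hat d},\qquad J=\frac vd\Delta_u+\frac ud\Delta_v-\frac{uv}{d^2}\Delta_d.$$

As $\kappa h\le1$, (21) gives $|J|\lesssim\kappa a$. Hence

$$\frac{|\Delta_u\Delta_v|+|J\Delta_d|}{\hat d}\lesssim\frac{\sqrt\lambda\,a^2}{h^2}+\frac{\kappa a^2}{h}\lesssim\sqrt\kappa\,s+\kappa s.$$

Lemma A4(b) and (17) give $|J-\bar\ell_\rho|\lesssim\kappa s+\kappa^2hs\lesssim\kappa s$. This proves (20). Steps 1 and 3 use only (C2), so they also prove part (b).

*Step 4: $c_0h<s\le c_0/\kappa$.* Now $\lambda\le h\lesssim s$. By (12), Lemma A4(a) and (17),

$$\rho\lesssim\kappa\lambda\lesssim\kappa s,\qquad|\bar\ell_\rho|\lesssim(\kappa+\kappa^2h)\sqrt{\lambda s}\lesssim\kappa s.\tag{22}$$

Since $|\hat u|\le\hat h|\tilde B|$, on the event (19) we have

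$$|\hat\rho|\lesssim|\hat v|/\hat h\quad\text{whenever }\hat h>0.\tag{23}$$

If $\hat d>d/8$, Lemma A4(a) and (b) give

$$\frac{|\hat v|}{\hat h}\lesssim\frac{\lambda+\sqrt\lambda\,s}{h}+s=\kappa h+\sqrt\kappa\,s+s\lesssim\kappa s,$$

and (20) follows. By Lemma A3 and $c_0\le c_1$, the event $\hat d\le d/8$ has probability at most $e^{-t}+\exp(-c_1n^2d)$. □

**Proof of Theorem 2.** a) We follow the four steps above. Steps 1 and 2 apply unchanged.

In Step 3, suppose that the correction is dropped. Then $|\hat v|\le20/n\lesssim s$. Since $a\lesssim h\le\sqrt\lambda$, (21) also gives $|\hat v|\lesssim\lambda$ and $|\hat u|\lesssim\lambda+s$. Therefore

$$|T_n^*-T_n|=|\hat\rho|\lesssim\frac{(\lambda+s)\min\{\lambda,s\}}{d}\lesssim\kappa s.$$

In Step 4, (17) and (22) suffice when the correction is dropped. Suppose it is kept, so that $\hat v\ne0$ and $\hat h>0$. If $c_1n^2d>t$, the earlier argument applies, and its additional failure probability is at most $e^{-t}$. If $c_1n^2d\le t$, then (23) and Lemma A4(d) give $|\hat\rho|\lesssim s$ without using Lemma A3. This proves (a).

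b) Consider one block, of size $m=\lfloor n/k\rfloor\ge4$. Under (C3), Markov's inequality gives $|\tilde B|\lesssim1$ with probability at least $0.95$. Chebyshev's inequality gives $|\bar\ell|\le5\sigma/\sqrt m$ with probability at least $0.95$.

Use these bounds in place of (19) and (18), and use Lemma A5 under (C3). Repeat the proof of (a) with sample size $m$ and with $t$ replaced by an absolute constant $t_0$. Choose $t_0$ so large that the events used from Lemmas A3 and A4 fail with total probability at most $0.05$. With probability at least $3/4$, we obtain

$$|T_m^*-\theta|\le C(\sigma/\sqrt m+\kappa/m).$$

The median can violate this bound only if at least half of the $k$ independent blocks do. By Hoeffding's inequality [7], that has probability at most $e^{-k/8}\le e^{-t}$. Finally, $m\ge n/(18t)$. □

**Proof of Theorem 3.** Here $\nu=2$. The upper bounds over $\mathcal P(\kappa_0,\tau_0)$ follow from Theorems 1(a) and 2(a). For the larger class, use Lemma 1 and Theorem 2(b) with $t=cn\epsilon^2/\kappa_0$. If this $t$ is less than $1$, the bound is trivial.

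*Lower bound in (b).* Use the two-point model of Example 2. Put $x_0=4/\kappa_0\le1/20$, and fix $\delta$ by $\beta/\alpha=\tanh(\delta^2)=\gamma x_0$. Then $\beta'-\beta\ge0.4$ and $\alpha\gamma\ge1/2$.

For $x\in[x_0,2x_0]$,

$$\tau=d/4\ge(\alpha\gamma x_0/2)^2\ge\kappa_0^{-2}.$$

By Lemma 1, all these laws belong to $\mathcal P(\kappa_0,\tau_0)$. By (8) and (9),

$$\theta(x)=\frac{\beta'-\beta}{\alpha}\cdot\frac{1-\gamma x}{1+y(x)},\qquad y(x)=\frac{g_2x_0^2}{x^2}\in[\tfrac15,1].$$

In particular $\theta(x)\ge0.18$. Since $g_2$ decreases in $x$,

$$\frac{x\theta'(x)}{\theta(x)}\ge-\frac{\gamma x}{1-\gamma x}+\frac{2y}{1+y}\ge-\frac19+\frac13=\frac29.$$

Thus $\theta'(x)\ge0.02/x_0$. With $x_1=x_0(1+100\epsilon)\le2x_0$, we get $\theta(x_1)-\theta(x_0)\ge2\epsilon$.

Let $p_0,p_1\le1/4$ correspond to $x_0,x_1$. Since $dx/dp\ge1$ on this range, $p_1-p_0\le x_1-x_0$. The two laws differ only in the distribution of $S$, so

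$$\mathrm{KL}(P_1,P_0)\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{2(x_1-x_0)^2}{x_0}=\frac{8\cdot10^4\,\epsilon^2}{\kappa_0}.$$

Fact (F5) gives the lower bound, which then holds for the larger class too.

*Lower bound in (a).* Put $N=\lfloor1/(21\tau_0)\rfloor\ge1/(42\tau_0)$. If $n>N/2$, then $n^2\tau_0\ge n/84\ge n\epsilon^2/\kappa_0$, and (b) suffices.

If $n\le N/2$, use the uniform model of Example 2 with small $\delta$. It belongs to $\mathcal P(\kappa_0,\tau_0)$, and

$$P(|T_n-\theta|\ge0.15)\ge e^{-n^2/N}\ge e^{-42n^2\tau_0}.$$

Taking the larger of this bound and the lower bound in (b) proves (a). □
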